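# On the Critical Entropy Ratio in Exploratory Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much entropy Exploratory Conservative Policy Optimization (ECPO) needs in order to recover from a policy that has collapsed onto the wrong trajectories. For one-layer-softmax policies with arbitrary features, the answer is a sharp threshold on the ratio of the entropy temperature $\tau'$ to the relative entropy temperature $\tau$. Exact ECPO recovers, for all rewards and initializations, if and only if $\tau'\ge(R-1)\tau$, where $R$ is an explicit finite invariant of the features. The reward need not be realizable, and both temperatures may be arbitrarily small. With the mode seeking projection, no ratio suffices for any non-tabular class. We compute $R$ for standard classes, and prove that block-factorized policies exactly minimize it, for their size, among large-alphabet sequence models containing the token features.

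## 1 Introduction

Policy optimization often starts from a policy that is already confident, because it was pretrained or because the task has changed. Such a policy may give the best trajectory a negligible probability. Entropy regularization is the usual remedy, and for tabular policies any positive amount erases the initialization. With function approximation, the probability restored to one trajectory can be lost again when the policy is fitted.

Mei *et al.* [2019] designed ECPO to prevent this. It lifts the current policy to a better distribution using entropy and relative entropy regularizers, then projects with the mean seeking KL divergence, which never assigns zero probability to a trajectory of its target. They prove sublinear regret for convex policy classes, and monotonic improvement of a surrogate SR for general ones. Neither result says whether a non-convex class regains a lost trajectory. To settle this, one must know how small a probability the projection can assign.

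We determine the exact exponent of that probability for one-layer-softmax policies. The lift multiplies log-probabilities by $\alpha=\tau/(\tau+\tau')$. The projection can multiply them by a factor $R$, depending only on the features, and by no more. We prove that ECPO recovers when $\alpha R\le1$, and that when $\alpha R>1$ it can be trapped forever by a reward that is linear in the features except at one trajectory. We then show that adding features can raise $R$, and identify its smallest value for a given budget of sequence features.

### 1.1 Notation and Problem Setting

Transitions are deterministic, $X$ is a finite set of $n\ge2$ trajectories, and $r:X\to\mathbb R$ is the reward. A policy class $\Pi$ is a set of distributions on $X$. For $\tau,\tau'>0$, write $\eta=\tau+\tau'$ and $\alpha=\tau/\eta$. A *run* of ECPO starts from any positive $\pi_0\in\Pi$ and iterates

$$
\textbf{(Lift)}\quad q_t(\rho)=\pi_t(\rho)^\alpha e^{(r(\rho)-\mathrm{SR}(\pi_t))/\eta},\qquad
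\textbf{(Project)}\quad \pi_{t+1}\in\arg\min_{\pi\in\Pi}D_{\rm KL}(q_t\|\pi),\tag{1}
$$

where $\mathrm{SR}(\pi)=\eta\log\sum_\rho\pi(\rho)^\alpha e^{r(\rho)/\eta}$. Both steps are exact, and we assume that every positive distribution has a projection. By Theorem 2 of Mei *et al.* [2019], $\mathrm{SR}(\pi_t)$ is nondecreasing along every run.

A trajectory $z$ is *representable* if the point mass $\delta_z$ is a limit of positive policies in $\Pi$. For fixed $\alpha$, an algorithm **recovers** on $\Pi$ if, for every reward with a unique maximizer $z$ that is representable,

$$\lim_{\eta\to0}\ \inf_{\text{runs}}\ \liminf_{t\to\infty}\pi_t(z)=1 .$$

A *one-layer-softmax class* consists of the policies $\pi_\theta(\rho)\propto\exp(\theta^\top\phi(\rho))$, with distinct feature vectors $\phi(\rho)\in\mathbb R^d$. Let $V$ be the space of functions $\rho\mapsto\theta^\top\phi(\rho)+c$. The class is *tabular* if $V=\mathbb R^X$. A trajectory is representable exactly when its feature vector is a vertex of $\operatorname{conv}\phi(X)$. The projection of a positive $q$ is the unique $\pi\in\Pi$ with

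$$\mathbb E_\pi f=\mathbb E_qf\quad\text{for all }f\in V.\tag{2}$$

These are standard facts about exponential families [Barndorff-Nielsen, 1978].

## 2 Policy Mirror Descent with Entropy

We begin with the baseline that Mei *et al.* [2019] call PMD+entropy. It uses the same lift, but minimizes the mode seeking divergence $D_{\rm KL}(\pi\|q_t)$. Even when this projection is solved globally, a large entropy ratio does not ensure recovery.

**Proposition 1.** *For every non-tabular one-layer-softmax class and every $\alpha\in(0,1)$, PMD+entropy fails to recover.*

## 3 Recovery of ECPO

### 3.1 Arbitrary Parametrizations

We measure how strongly the mean seeking projection avoids zeros by

$$\Gamma_\alpha=\sup\left\{\frac{q(z)}{\pi(z)^\alpha}:\ q\text{ positive},\ \pi\text{ a projection of }q,\ z\in X\right\}.$$

This number determines the worst-case limit of the surrogate exactly.

**Theorem 1.** *The following hold for every policy class.*

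1. **(Convergence Bound)** *For every run, every $z$ and every $t$,*
$$r(z)-\mathrm{SR}(\pi_t)\le\eta\log\Gamma_\alpha+\frac{\tau}{t+1}\log\frac1{\pi_0(z)}.$$
2. **(Tightness)** *The supremum of $\max_\rho r(\rho)-\lim_t\mathrm{SR}(\pi_t)$ over rewards and runs equals $\eta\log\Gamma_\alpha$.*
3. **(Recovery)** *If $\Gamma_\alpha<\infty$, then ECPO recovers.*

### 3.2 The Threshold for One-Layer-Softmax Policies

Call $B\subseteq X$ *determining* if the only $f\in V$ vanishing on $B$ is zero. Define the **coverage exponent**

$$R=\max\big\{h(z):\ z\in X,\ h\in V,\ h\ge0,\ \{h\le1\}\text{ is determining}\big\}.\tag{3}$$

Thus $R$ is the largest value that a nonnegative affine cost can reach if it is at most one on an affine basis. For each determining $B$, the set $\{h\in V:h\ge0,\ h|_B\le1\}$ is compact, so the maximum is finite and attained. Always $R\ge1$, and tabular classes have $R=1$.

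**Lemma 1.** *If $\pi$ is the projection of a positive $q$, then $\pi(z)\ge\big(q(z)/(nR)\big)^R$ for all $z$.*

Our main result shows that this exponent is exact, and that it governs the dynamics. The benchmark is the unconstrained maximum entropy optimum $\pi^*\propto e^{r/\tau'}$, whose odds of missing $z$ are

$$\varepsilon=\sum_{\rho\ne z}e^{(r(\rho)-r(z))/\tau'}.$$

**Theorem 2.** *On a one-layer-softmax class, ECPO recovers if and only if $\tau'\ge(R-1)\tau$. More precisely:*

1. **(Recovery)** *If $\tau'\ge(R-1)\tau$, then $\Gamma_\alpha\le nR$. For every reward, every run and every representable $z$,*
$$\limsup_{t\to\infty}\,(1-\pi_t(z))\le(R\,\Gamma_\alpha)^{1/(1-\alpha)}\,\varepsilon .$$
2. **(Traps)** *If $\tau'<(R-1)\tau$, then $\Gamma_\alpha=\infty$. There are $r_0\in V$, $\beta>0$ and a representable $z$, independent of $\eta$, such that $z$ uniquely maximizes $r=r_0+\beta\mathbf 1_z$ and the following holds for all small $\eta$. Every run for $r_0$ eventually enters an open set $U\subset\Pi$, and every run for $r$ starting in $U$ satisfies*
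$$\pi_t(z)\le e^{2-R/\eta}\quad\text{for all }t.$$

At or above the threshold, ECPO's limiting failure probability is within a constant factor of $\varepsilon$, however poorly the features fit the reward. Below it, a policy trained on $r_0$ never adapts when the reward of $z$ is raised.

**Proposition 2.** *If a one-layer-softmax class is not tabular and every trajectory is representable, then $R\ge2$.*

For all such classes, recovery therefore requires at least as much weight on entropy as on relative entropy.

## 4 Two Extensions

Theorem 1 also applies outside exponential families. Our first extension normalizes the softmax at each state, with parameters shared across states. The second shows that one learned mixing weight removes the threshold.

**Proposition 3.**

1. **(State-wise Softmax)** *Let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$, with arbitrary features and a finite horizon. Then ECPO recovers whenever $\tau'/\tau$ exceeds a finite constant independent of the reward.*
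2. **(Learned Mixing)** *If $\Pi$ contains every mixture of each of its members with the uniform distribution, then $\Gamma_\alpha\le n^\alpha$, and ECPO recovers at every ratio.*

## 5 Comparison of Policy Classes

### 5.1 Exact Thresholds

Let trajectories be strings of length $H\ge2$. A *window* is an interval of positions, and its features are the indicators of its possible contents.

**Proposition 4.** *On $X=[N]^H$ with $N\ge2$, the features of $k$ windows that cover all positions, none containing another, have $R=k$. This gives the first three rows below. The last two rows also hold.*

| Class | Features | $R$ |
|---|---|---|
| Factorized | token features $\mathbf 1[\rho_i=j]$ | $H$ |
| Block-factorized | disjoint windows of length $b$, where $b$ divides $H$ | $H/b$ |
| Sliding window | all windows of length $b$ | $H-b+1$ |
| Permutations of $H\ge3$ items | $\mathbf 1[\rho_i=j]$ | $H$ |
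| Almost tabular, on $\{0,1\}^H$ | all parities except the full one | $2^{H-1}$ |

Sliding windows contain the blocks of the same length, yet can require much more entropy. Deleting one feature from the tabular class can raise $R$ from $1$ to $n/2$.

The traps in Theorem 2 are reached after a change of reward. For large alphabets, the same threshold appears with a fixed sparse reward and the uniform initialization.

**Proposition 5.** *Consider the factorized class, with $H,\tau,\tau'$ fixed. If $\tau'\ge(H-1)\tau$, every run satisfies $\limsup_t(1-\pi_t(z))\le2H\varepsilon$. Otherwise there is $c>0$ such that, for $r=(c\log N)\mathbf 1_z$, we have $\varepsilon\to0$ as $N\to\infty$, while for large $N$ the run from the uniform policy satisfies $\sup_t\pi_t(z)\le(2/N)^H$.*

### 5.2 The Best Features for a Given Budget

One might hope to lower the threshold by adding a few well chosen real-valued features to the factorized class. For large alphabets, no choice improves on disjoint blocks.

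**Theorem 3.** *Let $X=[N]^H$, where $N\ge H$ is a prime power, and let $1\le b\le H$ be an integer. If $V$ contains the token features and $d+1<N^{b+1}$, then*

$$R\ge H/b .$$

*When $b$ divides $H$, the block-factorized class meets this budget and attains equality.*

Taking $b=\lfloor\log_N(d+1)\rfloor$ gives $R\ge\log n/\log(d+1)$. In this setting, recovery therefore requires $d+1\ge n^{\tau/(\tau+\tau')}$.

## 6 Related Work

The closest work is Mei *et al.* [2019], which introduced ECPO, SR and the zero-avoidance argument quantified here. The first-order inequality behind Proposition 3(2) appears in the proof of their Lemma 3, and mixing with a fixed distribution is the idea of defensive importance sampling [Hesterberg, 1995].

Maximizing SR is equivalent to minimizing a Rényi divergence to $\pi^*$. On exponential families, Eq. (1) is the fixed point iteration of Minka [2005]. Daudel *et al.* [2023] establish monotonicity for updates of this kind. Guilmeau *et al.* [2022] prove stationarity of limit points, with geometric rates when the target belongs to the family or the divergence is the inclusive KL. Theorem 2 assumes neither.

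For factorized policies, maximizing SR is an $\ell^{1/\alpha}$ singular value problem for a positive tensor. Its positive critical point is unique when $1/\alpha\ge H$ [Friedland *et al.*, 2013], so the value $H$ in our first example is anticipated there. Uniqueness cannot explain the general theorem: Appendix A.10 gives a class with $R=4$ that has non-optimal fixed points at every ratio.

For linear softmax policies, the expected reward can have exponentially many local maxima [Chen *et al.*, 2019]. Global guarantees for policy gradient methods involve an approximation error [Agarwal *et al.*, 2021] or an ordering condition linking rewards and features [Mei *et al.*, 2023]. Our threshold depends on the features alone. Mei and Osband [2026] accelerate escape from collapsed tabular policies by modifying the gradient.

Straszak and Vishnoi [2019] and Bürgisser *et al.* [2020] use facet complexity and facet gaps to bound the parameters of approximate maximum entropy solutions, logarithmically in the accuracy. Lemma 1 is in the same spirit, but identifies the exact exponent for each feature set, as a sharp threshold requires. Theorem 3 uses polynomials to construct strings with small overlaps, following Kautz and Singleton [1964].

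## 7 Conclusion and Future Work

We have found the exact entropy ratio at which ECPO recovers from collapse, for every one-layer-softmax class. The results concern exact updates. They give no sample complexity bound, since sampling from a collapsed policy may take very long to reveal the best trajectory. It remains open to find the exact threshold for state-wise softmax policies, and to decide whether a bound like Theorem 3 holds whenever all trajectories are representable.

## A Proofs

Write $\|f\|_B=\max_{\rho\in B}|f(\rho)|$ and $\|f\|=\|f\|_X$.

### A.1 Proof of Proposition 1

*Proof.* First, the mode seeking projection of a positive $q$ exists in $\Pi$. Every point of $\overline\Pi\setminus\Pi$ is a member of $\Pi$ conditioned on a proper face of $\operatorname{conv}\phi(X)$ [Barndorff-Nielsen, 1978]. Moving a small mass $\delta$ off that face, along its exposing direction, changes the divergence by $\delta\log\delta+O(\delta)<0$. So the minimum over $\overline\Pi$ lies in $\Pi$.

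The slack functions of the facets span $V$. If each facet missed only one trajectory, $V$ would be spanned by point indicators, and would be tabular because $1\in V$. So some facet, with trajectory set $G$, misses at least two. Let $h\ge0$ be its slack, scaled so that $\min_{X\setminus G}h=1$. Choose a representable $z$ maximizing $h$, and $y\ne z$ with $h(y)=1$. Every function in $V$ vanishing on $G$ is a multiple of $h$. Hence each $f\in V$ can be written as $v-\lambda h$ with $\|v\|\le L\|f\|_G$, where $L$ depends only on the features.

For a constant $c>0$ chosen below, let $r=0$ on $G$, $r(z)=\alpha c/2$, and $r=-1$ elsewhere. It suffices to show that the nonempty set

$$U=\{\pi\in\Pi:\ \pi(X\setminus G)<e^{-c/\eta},\ \ \pi(\rho)/\pi(\rho')<e\text{ for all }\rho,\rho'\in G\}$$

is invariant for small $\eta$. All estimates below are uniform over $\pi\in U$.

The lift $q$ of $\pi$ has normalizer at least $1/2$. Thus $q(y)\le2e^{-1/\eta}$ and $q(X\setminus G)=o(1)$. On $G$, the ratios of $q$ are at most $e^\alpha$. Let $\pi'$ be a mode seeking projection of $q$. The distribution $q(\cdot|G)$ is the limit of the policies proportional to $\pi^\alpha e^{-\lambda h}$ as $\lambda\to\infty$, so

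$$D:=D_{\rm KL}(\pi'\|q)\le-\log q(G)=o(1).$$

By Pinsker's inequality, $\pi'(y)=o(1)$, and on $G$ the policy $\pi'$ has ratios below $e$ and entries at least $1/(4en)$. Therefore $\log\pi'=v-\lambda h$ with $\|v\|\le C:=L\log(4en)$ and $\lambda\ge0$. In particular, $\pi'(\rho)\le e^{2C}\pi'(y)$ for $\rho\notin G$.

Stationarity of the divergence in the logit direction $h$ gives

$$\sum_\rho\pi'(\rho)h(\rho)\log\frac1{q(\rho)}=\sum_\rho\pi'(\rho)h(\rho)\Big(\log\frac1{\pi'(\rho)}+D\Big).$$

Keep only the term $y$ on the left, and divide by $\pi'(y)$:

$$1/\eta-\log2\le ne^{2C}h(z)\,\big(C+\lambda h(z)+1\big).$$

For small $\eta$ this gives $\lambda\ge c_0/\eta$, where $c_0=1/(2ne^{2C}h(z)^2)$ does not depend on $c$. With $c=c_0/2$, we obtain $\pi'(X\setminus G)\le ne^{C-c_0/\eta}<e^{-c/\eta}$. Hence $\pi'\in U$. ∎

### A.2 Proof of Theorem 1

*Proof.* **(Convergence Bound)** Taking logarithms in $q_s(z)\le\Gamma_\alpha\pi_{s+1}(z)^\alpha$ and using Eq. (1),

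$$r(z)-\mathrm{SR}(\pi_s)\le\eta\log\Gamma_\alpha+\tau\log\frac{\pi_{s+1}(z)}{\pi_s(z)}.$$

Sum over $0\le s\le t$, and use $\mathrm{SR}(\pi_s)\le\mathrm{SR}(\pi_t)$ and $\pi_{t+1}(z)\le1$.

**(Tightness)** Let $\pi$ be a projection of a positive $q$, and set $r=\eta\log(q/\pi^\alpha)$. Then $\mathrm{SR}(\pi)=0$ and the lift of $\pi$ is $q$. The constant sequence $\pi$ is thus a run with gap $\eta\log\max_z q(z)/\pi(z)^\alpha$. Take the supremum, and combine with the first part.

**(Recovery)** Write $m_t=1-\pi_t(z)$. The first part and Hölder's inequality, with $\eta(1-\alpha)=\tau'$, give

$$1-q_t(z)=e^{(r(z)-\mathrm{SR}(\pi_t))/\eta}\sum_{\rho\ne z}\pi_t(\rho)^\alpha e^{(r(\rho)-r(z))/\eta}\le\Gamma_\alpha\,\pi_0(z)^{-\frac{\alpha}{t+1}}\,m_t^\alpha\,\varepsilon^{1-\alpha}.\tag{4}$$

So $\limsup_t(1-q_t(z))\le\Gamma_\alpha\varepsilon^{1-\alpha}$. This bound is independent of the run, and tends to zero with $\eta$ when $z$ is the unique maximizer. For any positive $\mu\in\Pi$, optimality of the projection gives

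$$q_t(z)\log\frac1{\pi_{t+1}(z)}\le\mathbb E_{q_t}\log\frac1\mu\le\log\frac1{\mu(z)}+(1-q_t(z))\|\log\mu\|.$$

Let $t\to\infty$, then $\eta\to0$, and finally $\mu\to\delta_z$. ∎

### A.3 Proof of Lemma 1

We first show that $R$ controls separation by faces.

**Lemma 2.**

*(a) If $Z$ is the zero set of a nonnegative function in $V$, then some $s\in V$ satisfies $s=0$ on $Z$ and $1\le s\le R$ elsewhere.*

*(b) If $h\in V$, $h\ge0$, $u>0$ and $h(z)>Ru$, then some $s\in V$ satisfies $0\le s\le R$, $s=0$ on $\{h\le u\}$, and $s(z)\ge1$.*

*Proof.* Consider a nonempty polyhedron in $V$ defined by $f\ge0$ and further constraints of the forms $f(\rho)=0$, $f(\rho)\le1$ or $f(\rho)\ge1$. It contains no line, so it has a vertex. At any vertex $f$, the active constraints determine $f$. Thus $\{\rho:f(\rho)\in\{0,1\}\}$ is determining, and $f\le R$ by Eq. (3).

For (a), take a vertex of the nonempty polyhedron $\{f:f=0\text{ on }Z,\ f\ge1\text{ elsewhere}\}$.

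For (b), the function $h/u$ lies in the polyhedron $\{f\ge0:f\le1\text{ on }\{h\le u\}\}$. By the Minkowski–Weyl theorem, it is a convex combination of vertices plus a recession direction $g$. Here $g\ge0$ and $g=0$ on $\{h\le u\}$. The vertices are bounded by $R$ while $h(z)/u>R$, so $g(z)>0$. Apply (a) to the zero set of $g$. ∎

Now we prove Lemma 1.

*Proof.* Apply Lemma 2(b) to $h=-\log\pi\in V$ and any $0<u<h(z)/R$. By Eq. (2),

$$q(z)\le\mathbb E_qs=\mathbb E_\pi s\le R\sum_{\rho:\,h(\rho)>u}e^{-h(\rho)}\le nRe^{-u}.$$

Letting $u\uparrow h(z)/R$ gives $q(z)\le nR\,\pi(z)^{1/R}$. ∎

### A.4 Proof of Theorem 2

*Proof.* The condition $\tau'\ge(R-1)\tau$ is equivalent to $\alpha R\le1$.

**(Recovery)** Lemma 1 and $\pi(z)^{1/R}\le\pi(z)^\alpha$ give $\Gamma_\alpha\le nR$. Since $\phi(z)$ is a vertex, Lemma 2(a) applies with $Z=\{z\}$. By Eq. (2),

$$m_{t+1}\le\mathbb E_{\pi_{t+1}}s=\mathbb E_{q_t}s\le R\,(1-q_t(z)).$$

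By Eq. (4), $m=\limsup_tm_t$ satisfies $m\le R\,\Gamma_\alpha m^\alpha\varepsilon^{1-\alpha}$, which is the claim.

**(Traps)** Let $h$ attain Eq. (3), and put $B=\{h\le1\}$. An affine function is maximized at a vertex, so $h(z)=R$ for some representable $z$. Also $h_0:=\min h$ equals zero. Indeed, $h_0=1$ would force $h\equiv1$, contrary to $R>1$. If $0<h_0<1$, then $(h-h_0)/(1-h_0)$ would be feasible in Eq. (3) with a larger maximum.

Since $\alpha R>1$, we can choose

$$(1-\alpha)R<\beta<R-1,\qquad r_0=-(1-\alpha)h,\qquad r=r_0+\beta\mathbf 1_z .$$

Then $r(z)>0$, and $r\le0$ elsewhere. Every policy has the form $p_v\propto\exp(-h/\eta+v)$ with $v\in V$. Let $U=\{p_v:\|v\|<1\}$. Under $r_0$, ECPO maps $p_v$ to $p_{\alpha v}$, so every run enters $U$. For $\|v\|<1$, the normalizer of $p_v$ lies between $1/e$ and $en$, so

$$e^{-2-h(\rho)/\eta}/n\le p_v(\rho)\le e^{2-h(\rho)/\eta}.\tag{5}$$

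We show that $U$ is invariant under $r$ for small $\eta$. Fix $\|v\|<1$ and let $p=p_{\alpha v}$. The lift of $p_v$ is

$$q=\frac{p+w\delta_z}{1+w},\qquad w=p(z)(e^{\beta/\eta}-1)\le e^{2+(\beta-R)/\eta}.$$

Write its projection as $\pi'=pe^f$ with $f\in V$. Comparing with the candidate $p$ gives $\mathbb E_qf\ge0$. Since $\mathbb E_pe^f=1$,

$$\mathbb E_p[e^f-1-f]=-\mathbb E_pf\le wf(z).$$

Let $M=\|f\|_B$. As $B$ is determining, $\|f\|\le LM$ for a constant $L$ depending only on $V$ and $B$. Apply $e^x-1-x\ge x^2/(2+|x|)$ and Eq. (5) at a point of $B$ attaining $M$:

$$\frac{e^{-2-1/\eta}}{n}\cdot\frac{M^2}{2+M}\le wLM,\qquad\text{hence}\qquad\frac M{2+M}\le nLe^{4-(R-1-\beta)/\eta}.$$

The right side tends to zero, uniformly in $v$. For small $\eta$ we get $\|f\|\le1-\alpha$, and so $\pi'=p_{\alpha v+f}\in U$. Eq. (5) then bounds $\pi_t(z)$ for all $t$.

Finally, $q(z)=p(z)e^{\beta/\eta}/(1+w)$. By Eq. (5), the ratio $q(z)/\pi'(z)^\alpha$ is at least a positive constant times $e^{(\beta-(1-\alpha)R)/\eta}$. Letting $\eta\to0$ gives $\Gamma_\alpha=\infty$. ∎

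### A.5 Proof of Proposition 2

*Proof.* Call a set *facial* if it is the zero set of a nonnegative function in $V$. The empty set and all singletons are facial. Not all sets are facial, since $V$ would then contain every point indicator. Let $S$ be a minimal non-facial set, so $|S|\ge2$.

No function in $V$ vanishes on $S$ and is positive elsewhere. By Gordan's alternative, some distribution $\mu$ on $X\setminus S$ satisfies $\mathbb E_\mu f=0$ for all $f\in V$ vanishing on $S$. Hence there are real coefficients with $\mathbb E_\mu f=\sum_{\rho\in S}\lambda_\rho f(\rho)$ for all $f\in V$.

For $\rho\in S$, apply this identity to the function $s$ of Lemma 2(a) for $Z=S\setminus\{\rho\}$. It gives $\lambda_\rho s(\rho)\ge1$, so $\lambda_\rho\ge1/R$. Applying it to $f=1$ gives $1\ge|S|/R$. ∎

### A.6 Proof of Proposition 3

*Proof.* By Theorem 1, it suffices to bound $\Gamma_\alpha$.

**(State-wise Softmax)** Let $H$ bound the horizon and $N$ the number of actions. For positive $q$, let $\nu(s,a)\in(0,H]$ be the expected number of visits to a reachable pair. The projection minimizes $-\sum\nu(s,a)\log\pi_\theta(a|s)$. A minimizer $\pi=\pi_\theta$ exists, because the logit differences range over a linear subspace and are bounded on sublevel sets.

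For each triple $i=(s,a,a')$, put $\psi_i=\phi(s,a)-\phi(s,a')$ and $w_i=\nu(s,a)\pi(a'|s)$. Stationarity says that $w$ belongs to the cone $\{w\ge0:\sum_iw_i\psi_i=0\}$. Choose generators $g^1,\dots,g^J$ of this cone, each with smallest nonzero entry $1$, and let $K=\max_l\|g^l\|_1$. These do not depend on $q$. Write $w=\sum_lc_lg^l$ with $c_l\ge0$.

Fix a step $(s,a)$ of $z$, let $a'$ be a most likely action at $s$, and put $i=(s,a,a')$. Then $w_i\ge q(z)/N$, and some $l$ has $c_lg^l_i\ge w_i/J$. Every $j$ in the support of $g^l$ satisfies $w_j\ge c_l\ge q(z)/(NJK)$. Therefore

$$\theta^\top\psi_j\le\log(H/w_j)\le\Lambda:=\log\big(HNJK/q(z)\big).$$

From $\sum_jg^l_j\psi_j=0$ we obtain $-\theta^\top\psi_i\le K\Lambda$, so $\pi(a|s)\ge e^{-K\Lambda}/N$. Multiplying over the steps of $z$ gives $\pi(z)\ge c\,q(z)^{HK}$ for a constant $c>0$. Thus $\Gamma_\alpha<\infty$ whenever $\alpha\le1/(HK)$.

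**(Learned Mixing)** Optimality of the projection $\pi$ along the segment towards the uniform distribution gives $\sum_\rho q(\rho)/(n\pi(\rho))\le1$. Hence $q(z)\le q(z)^\alpha\le(n\pi(z))^\alpha$. ∎

### A.7 Proof of Proposition 4

*Proof.* **(Windows)** Order the windows $C_1,\dots,C_k$ from left to right, and set $C_0=\emptyset$. The policy

$$\pi(\rho)=\prod_{j=1}^kq\big(\rho_{C_j}\mid\rho_{C_j\cap C_{j-1}}\big)$$

belongs to the class and has the same window marginals as $q$, so it is the projection. This is the usual formula for decomposable models [Lauritzen, 1996]. Each factor is at least $q(\rho)$. Thus $\Gamma_\alpha\le1$ for $\alpha\le1/k$, and Theorem 2 gives $R\le k$.

Conversely, let $h$ count the windows filled entirely with the symbol $1$, so $\max h=k$. Let $B$ consist of the strings equal to $2$ outside some single window. No window contains another, so $h\le1$ on $B$.

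It remains to see that $B$ is determining. Expand a nonzero $f\in V$ in the monomials $\prod_{i\in I}\mathbf 1[\rho_i=c_i]$, where $I$ lies in a window and all $c_i\ne2$. Choose a monomial with nonzero coefficient and minimal $I$. The string equal to $c$ on $I$ and to $2$ elsewhere lies in $B$, and $f$ equals that coefficient there.

**(Permutations)** By Birkhoff's theorem and linear programming duality, every nonnegative $f\in V$ equals $\sum_{i,j}c_{ij}\mathbf 1[\rho_i=j]$ with all $c_{ij}\ge0$. A determining set uses every pair $(i,j)$. If $f\le1$ on such a set, then all $c_{ij}\le1$, so $R\le H$.

Let $h$ count fixed points. Every pair $(i,j)$ is used by a permutation with $h\le1$, so a nonnegative $s\in V$ vanishing on $\{h\le1\}$ is zero. Lemma 2(b), applied at the identity, gives $H\le R$.

**(Almost Tabular)** Here $V=\{f:\sum_\rho\chi(\rho)f(\rho)=0\}$, where $\chi(\rho)=(-1)^{\sum_i\rho_i}$. A set is determining exactly when it misses at most one string. If a feasible $h$ has $h(z)>1$, then $h\le1$ elsewhere, and $h(z)\le\sum_{\chi(\rho)\ne\chi(z)}h(\rho)\le2^{H-1}$. Equality is attained by taking $h=1$ on the opposite parity class, $h(z)=2^{H-1}$, and $h=0$ elsewhere. ∎

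### A.8 Proof of Proposition 5

*Proof.* If $\alpha H\le1$, then $R=H$ and $\Gamma_\alpha\le1$ by A.7. Theorem 2 gives the factor $H^{1/(1-\alpha)}\le H^{H/(H-1)}\le2H$.

If $\alpha H>1$, we can choose $\tau'H<c<\eta(H-1)$. Then $\varepsilon=(N^H-1)N^{-c/\tau'}\to0$. By symmetry, at every position $\pi_t$ makes the correct token $y_t$ times as likely as each wrong token, with $y_0=1$. Computing the marginals of the lift gives

$$y_{t+1}=y_t^\alpha+\frac{(N^{c/\eta}-1)\,y_t^{\alpha H}}{(y_t^\alpha+N-1)^{H-1}}.$$

If $1\le y_t\le2$, then $1\le y_{t+1}\le2^\alpha+2^HN^{c/\eta-(H-1)}$, which is at most $2$ for large $N$. By induction, $\pi_t(z)=\big(y_t/(y_t+N-1)\big)^H\le(2/N)^H$. ∎

### A.9 Proof of Theorem 3

*Proof.* The bound is immediate for $b=H$, so let $b<H$. Identify the alphabet with the field of $N$ elements, and evaluate all polynomials of degree at most $b$ at $H$ fixed distinct points. This gives $N^{b+1}$ strings, any two of which agree in at most $b$ positions.

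Since $\dim V\le d+1<N^{b+1}$, evaluations at these strings are linearly dependent on $V$. So for one of the strings, $z$, every $f\in V$ vanishing at the others also vanishes at $z$.

The function $h(\rho)=\sum_i\mathbf 1[\rho_i=z_i]$ is a nonnegative member of $V$. It equals $H$ at $z$ and is at most $b$ at the other strings. If $H>Rb$, Lemma 2(b) gives $s\in V$ vanishing at the others with $s(z)\ge1$, a contradiction.

The block-factorized class needs $d=(H/b)(N^b-1)\le N^{b+1}-N$ features, and has $R=H/b$ by Proposition 4. ∎

### A.10 Non-optimal Fixed Points at Every Ratio

Take the almost tabular class with $H=3$, so $R=4$. Let $\tilde\pi$ take the values $1,1,\delta^2,\delta^2$ on the even strings and $\delta$ on each odd string. Put $\pi\propto\tilde\pi$ and $q\propto\tilde\pi+\delta\chi/2$. Then $\log\pi\in V$ and Eq. (2) holds, so $\pi$ is a fixed point for the reward $r=\eta\log(q/\pi^\alpha)$.

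Let $f\in V$ equal $+1$ and $-1$ on the two strings of weight $\delta^2$, and zero elsewhere. Along the policies proportional to $\pi e^{xf}$,

$$\mathrm{SR}/\eta=\log\mathbb E_qe^{\alpha xf}-\alpha\log\mathbb E_\pi e^{xf}.$$

The second derivative at $x=0$ is $\alpha\operatorname{Var}_\pi(f)\big[\alpha(1+\tfrac1{2\delta})-1\big]$, which is positive for small $\delta$. Thus, for every $\alpha\in(0,1)$, some reward has a fixed point that is not even a local maximum of SR.
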